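# Random Topics from an Unknown High-Dimensional Prior Can Be Learned without Separability

Claude

*Autonomous unpublished manuscript*

***Abstract*— Topics drawn from a Dirichlet prior on a large vocabulary are known to be approximately separable. We show that recovering random topics requires neither the Dirichlet prior nor separability. Let $K\ge3$ topics be i.i.d. from an unknown prior under which two topics differ, on average, by a constant in total variation. Let the topic weights have any distribution with a full-rank correlation matrix. If the effective dimension of the prior is large enough, then with high probability the topics can be recovered to any prescribed accuracy from two-word documents. The required dimension can be exponential in $K$, but for large $K$ this cost is due to a single scalar. Suppose that two independent topics are $\lambda$-approximately separable for some $\lambda<1$, with novel words of expected mass $p$, and that $K$ exceeds a constant depending on $(\lambda,p)$. Then polynomial dimension and time suffice to recover the topics up to one dilation about their centroid, with exponents depending on $(\lambda,p)$. The dilation is also recovered in polynomial time if a topic nearly vanishes on a non-negligible set of words.**

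## I. Introduction

A topic model describes each document as a mixture of $K$ shared distributions over a vocabulary of $W$ words [2]. Different topic matrices can generate the same corpus, so every recovery guarantee needs a structural assumption. Separability, the presence of a novel word for each topic, gives efficient algorithms for general topic weights [3, 4]. Its relaxations, such as sufficient scattering [5], subset separability [6] and graph expansion [7], still require a pattern of zeros. Other methods restrict the topic weights to be Dirichlet [8] or scattered [9].

Ding, Ishwar and Saligrama [1] asked whether such structure is typical. They proved that i.i.d. symmetric Dirichlet topics are approximately separable when $W$ is large, with a bound that is exponential in $K$ at fixed concentration. They also suggested extensions to other priors. Separability itself does not extend to all priors: it fails at every vocabulary size if each word has comparable probabilities in all topics. Does high dimensionality nevertheless determine the topics, even when the prior is unknown?

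The closest known approach is independent component analysis (ICA) [10, 11], including its nonnegative [12] and varimax [13] forms. It applies when the rows of the topic matrix are, up to column scaling, samples from a product distribution. This fails once different words have different laws, since the pooled rows then have dependent coordinates. Extensions of ICA allow some dependence, but impose further structural or genericity conditions on the sources [14, 15].

In this paper we answer the question for i.i.d. topics and full-rank topic weights. The prior may treat every word differently and may correlate words.

1. For $K\ge3$, the topics can be recovered to any accuracy under every prior of sufficiently large effective dimension whose draws differ by a fixed amount on average (Theorem 1). No zeros and no non-Gaussianity assumption are needed.
2. The required dimension is at least exponential in $K$ (Proposition 1).
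3. Under a weak separability condition on *two* topics, and for $K$ above a constant, polynomial dimension and time recover everything except one scalar (Theorem 2).
4. If in addition a single topic nearly vanishes on enough words, this scalar is also recovered at polynomial cost (Theorem 3).

Section II defines the model. Section III states and proves the results, and Section IV discusses their scope.

## II. Topic Models with Random Topics

Let $\Pi$ be a distribution on the probability simplex in $\mathbb R^W$. The corpus is generated as follows.

1. The columns $\beta_1,\dots,\beta_K$ of the topic matrix $\beta$ are sampled i.i.d. from $\Pi$.
2. A distribution of topic weights $\theta$ is chosen, possibly depending on $\beta$, subject to $R=\mathbb E\,\theta\theta^\top\succeq\gamma I$ with $\gamma>0$.
3. Each of $M$ independent documents draws $\theta$ and then at least two i.i.d. words from $\beta\theta$.

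The learner knows $K$ and the numerical parameters in each theorem, but neither distribution. The error of an estimate is
$$\operatorname{err}(\hat\beta,\beta)=\min_{\pi\in S_K}\max_k\|\hat\beta_k-\beta_{\pi(k)}\|_1 .$$
Probabilities refer to the topics, the documents and the algorithm. We treat convex programs and eigendecompositions as exactly solvable in polynomial time. The letter $C$ denotes absolute constants that may change from line to line.

A large vocabulary does not by itself make a prior high-dimensional, since any word can be split into copies. We use the following measure.

**Definition 1 (effective dimension):** $D(\Pi)$ is the largest $D$ such that
$$\operatorname{Var}\sum_w\varphi_w(\beta_{w1})\le 1/D$$
for all 1-Lipschitz functions $\varphi_1,\dots,\varphi_W$.

For the prior $\mathrm{Dir}(\beta_0)$ of [1], $D\ge W\beta_0/4$. Section IV-A gives more examples.

**Definition 2 (pairwise separability):** For $\lambda\in[0,1)$ and $p\in(0,1)$, the prior is $(\lambda,p)$-pairwise separable if
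$$\mathbb E\sum_w\beta_{w1}\mathbb 1\{\beta_{w2}\le\lambda\beta_{w1}\}\ge p .$$

This is the approximate separability of [1] for just two topics, with a lower bound on the mass of the novel words. The value $\lambda=0.99$ is allowed. It implies $\mathbb E\|\beta_1-\beta_2\|_1\ge(1-\lambda)p$.

**Definition 3 (groundedness):** Let $m_w=\mathbb E\beta_{w1}$. The prior is $(\sigma,q)$-grounded if
$$\sum_wm_w\Pr(\beta_{w1}\le\sigma m_w)\ge q .$$

The term is adapted from [12]. None of the three definitions involves $K$.

## III. Inevitability of Identifiability

**Theorem 1:** For every $K\ge3$ and $\kappa,\varepsilon\in(0,1)$ there are a number $D_0$ and an estimator with the following property. For every $W$ and $\Pi$ such that
$$D(\Pi)\ge D_0,\qquad \mathbb E\|\beta_1-\beta_2\|_1\ge\kappa,$$
and every $M\ge D_0W^2/\gamma^2$, we have $\operatorname{err}(\hat\beta,\beta)\le\varepsilon$ with probability at least $1-\varepsilon$. For fixed $K,\kappa,\varepsilon$, the running time is polynomial in $W$ and $M$.

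**Proposition 1:** There is an absolute $c_0>0$ such that the following holds whenever $1/c_0\le W\le c_0e^{c_0K}$. For every estimator, even one given the exact law of a document, some $(0.9,1/40)$-pairwise separable prior with $D\ge W$ and some topic weights with $\gamma=1/(36K)$ force error at least $c_0$ with probability at least $1/3$.

For the polynomial results, set
$$\rho=1-\lambda,\quad i=\lceil\ln(4/p)\rceil,\quad j=\lceil120\,i/\rho^2\rceil,\quad d=2j+1,\quad B=(K/p)^d .$$
For fixed $(\lambda,p)$, $B$ is polynomial in $K$.

**Theorem 2:** Let $\Pi$ be $(\lambda,p)$-pairwise separable, $K\ge20d$, and $\varepsilon,\delta\in(0,1)$. Suppose
$$D(\Pi)\ge\frac{B^C}{\varepsilon^2\delta},\qquad M\ge\frac{B^CW^2}{\gamma^2\varepsilon^2\delta}.$$
An algorithm with expected time $\operatorname{poly}(W,M,B)$ returns $\hat c,\hat g_1,\dots,\hat g_K\in\mathbb R^W$ with the following guarantee. With probability at least $1-\delta$, there are $t\ne0$ and $\pi\in S_K$ such that
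$$\Big\|\hat c-\tfrac1K\sum_k\beta_k\Big\|_1\le\varepsilon,\qquad\max_k\|\hat c+t\hat g_k-\beta_{\pi(k)}\|_1\le\varepsilon .$$

**Theorem 3:** Let $\Pi$ be $(\lambda,p)$-pairwise separable and $(\sigma,q)$-grounded, where $K\ge20d$, $0<\sigma\le1/(64K)$ and $q>0$. For $\delta\in(0,1)$ put $B_1=B/(\sigma q\delta)$. If $D(\Pi)\ge B_1^C$ and $M\ge B_1^CW^2/\gamma^2$, an algorithm with expected time $\operatorname{poly}(W,M,B_1)$ achieves $\operatorname{err}(\hat\beta,\beta)\le13\sigma$ with probability at least $1-\delta$.

As in [1], we regard the rows of $\beta$ as a large sample. The corpus reveals this sample up to an unknown linear map. The key idea is that its distribution is nearly invariant under permutations of the topics, so the topics lie on its axes of symmetry. We show that independence and nonnegativity together exclude every other system of axes.

### A. The distribution of the rows

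Let $H=\mathbf 1^\perp\subset\mathbb R^K$, and let $P$ be the orthogonal projection onto $H$. Write $b_w\in\mathbb R^K$ for row $w$ of $\beta$ and $c=\beta\mathbf 1/K$ for the centroid. Ignoring zero rows, define
$$y_w=b_w/c_w-\mathbf 1,\qquad\mu_\beta=\sum_wc_w\delta_{y_w},\qquad\mu_\Pi=\mathbb E\mu_\beta .$$
Both measures are probability measures on the compact set $\{y\in H:y\ge-\mathbf 1\}$, and $\mu_\Pi$ is permutation invariant.

We write $T\mu$ for the image of $\mu$ under a linear map $T$. The distance between two measures is the largest difference between their integrals of a 1-Lipschitz function bounded by 1.

**Lemma 1:** If $\varphi$ is $L$-Lipschitz in each coordinate, then $\operatorname{Var}\sum_w\varphi(b_w)\le KL^2/D(\Pi)$. In particular, $\operatorname{Var}\int f\,d\mu_\beta\le 9K/D(\Pi)$ if $f$ is 1-Lipschitz and bounded by 1.

*Proof:* Given all columns but one, Definition 1 bounds the variance by $L^2/D$. The Efron–Stein inequality [16] adds these $K$ bounds. For the second claim take $\varphi(x)=\bar xf(x/\bar x-\mathbf 1)$, where $\bar x$ is the mean coordinate. This function is 3-Lipschitz in each coordinate. ■

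The next lemma uses the normal position of Lewis [17] to reduce the unknown linear map to a scaled orthogonal map.

**Lemma 2:** Let $K\ge3$, $\kappa,\eta,\delta\in(0,1)$ and $\mathbb E\|\beta_1-\beta_2\|_1\ge\kappa$. Suppose that $D(\Pi)$ and $M\gamma^2/W^2$ are both at least $(K/\kappa)^C/(\eta^2\delta)$. One can compute in polynomial time numbers $\hat c_w$, vectors $\hat x_w\in H$, and a measure $\hat\mu$ on the ball of radius $L=2K^2/\kappa$ in $H$, with the following guarantee. With probability at least $1-\delta$, there are $a\in[K^{-1/2},2K/\kappa]$ and an orthogonal map $O$ of $H$ such that
$$\sum_w\big(|\hat c_w-c_w|+\|\hat x_w-ac_wOy_w\|_2\big)\le\eta,\qquad\operatorname{dist}(\hat\mu,aO\mu_\beta)\le\eta. \tag{1}$$

*Proof:* Here $\lesssim$ hides factors $(K/\kappa)^C$. After rescaling $\eta$ and $\delta$, it suffices to prove errors $\lesssim\eta$ for $\eta\le(\kappa/K)^C$.

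*Population problem.* On positive definite matrices consider
$$F(A)=\mathbb E\sum_w\|Ab_w\|_2-\log\det A .$$
The smallest subspace that almost surely contains all rows is permutation invariant and contains both $\mathbf 1$ and a nonconstant vector. It is therefore $\mathbb R^K$, so the first term of $F$ is a norm. Thus $F$ has a unique minimizer, and by symmetry it has the form $A_*=aP+a'(I-P)$.

Put $\Psi_\beta=\sum_wb_wb_w^\top/\|A_*b_w\|_2$. Its expectation is permutation invariant and so commutes with $A_*$. Stationarity gives $\mathbb E\Psi_\beta=A_*^{-2}$, and hence $\mathbb E\sum_w\|A_*b_w\|_2=K$. This last expectation is at least $a\kappa/\sqrt2$ and at least $a'\sqrt K$. Therefore $a,a'\le2K/\kappa$.

For every $u$, Cauchy–Schwarz gives
$$u^\top\Psi_\beta u\le\|A_*^{-1}u\|_2\,\|\beta u\|_1. \tag{2}$$
Take expectations at unit eigenvectors of $A_*$ and use $\|\beta u\|_1\le\sqrt K$. This yields $a,a'\ge K^{-1/2}$.

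By Lemma 1 we may assume $\|\Psi_\beta-A_*^{-2}\|_F\le\eta$. Then (2) gives $\|\beta u\|_1\ge\kappa\|u\|_2/(4K)$ for all $u$.

*Column space.* The first two words of a document have joint law $Q=\beta R\beta^\top$. Its empirical version satisfies $\mathbb E\|\hat Q-Q\|_F^2\le1/M$. Let $V$ be the span of the top $K$ left singular vectors of $\hat Q$, so that $\|(I-P_V)Q\|\le2\|\hat Q-Q\|$. Since $\beta=Q\beta(\beta^\top\beta)^{-1}R^{-1}$,
$$\|(I-P_V)\beta_k\|_1\le\frac{8KW}{\gamma\kappa}\|\hat Q-Q\| .$$
We may assume that the right side is at most $\eta$. Then the columns of $\tilde\beta=P_V\beta$ form a basis of $V$.

*Algorithm.* Take any basis matrix of $V$, with rows $u_w$. Minimize the convex function $\sum_w\|Au_w\|_2-\log\det A$ over $A\succ0$, and set $v_w=Au_w$. By polar decomposition, changing the basis changes all the $v_w$ by one orthogonal map. We can therefore analyze the basis $\tilde\beta$.

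In that basis the gradient at $A_*$ has norm $\lesssim\eta$, because $\|\Psi_{\tilde\beta}-A_*^{-2}\|_F\lesssim\eta$. Within distance $K^{-1/2}/2$ of $A_*$, the objective is strongly convex with modulus at least $(2\|A_*\|)^{-2}$. So the minimizer is within $\lesssim\eta$ of $A_*$. Consequently $\sum_w\|v_w-O_0A_*b_w\|_2\lesssim\eta$ for some orthogonal $O_0$.

Rotate the $v_w$ so that $\sum_wv_w=\ell\mathbf 1$ with $\ell>0$. Since $\sum_wA_*b_w=a'\mathbf 1$, we get $|\ell-a'|\lesssim\eta$, and $O_0$ is within $\lesssim\eta$ of an orthogonal map $O$ fixing $\mathbf 1$. The first bound in (1) follows for
$$\hat c_w=\langle v_w,\mathbf 1\rangle/(K\ell),\qquad \hat x_w=Pv_w .$$

Finally, let $\omega_w=\max(\hat c_w,\|\hat x_w\|_2/L)$ and $\hat\mu=\sum_w\omega_w\delta_{\hat x_w/\omega_w}$. On error-free inputs this is $aO\mu_\beta$. For each test function $f$, the term $\omega_wf(\hat x_w/\omega_w)$ is $CL$-Lipschitz in $(\hat c_w,\hat x_w)$. This gives the second bound. ■

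### B. Rigidity

Fix $K$, and let $\mathcal C$ be the weak closure of the set of all $\mu_\Pi$, over all vocabularies and priors. This is a compact set of permutation invariant measures. Write
$$\operatorname{cone}(\mu)=\{s(\mathbf 1+y):s>0,\ y\in\operatorname{supp}\mu\}.$$
Independence of the topics survives in the limit in the following form.

**Lemma 3 (copying):** Let $\mu\in\mathcal C$, and let $z\in\operatorname{cone}(\mu)$ have at least two positive coordinates. For any map $f:[K]\to[K]$, the vector $z\circ f$ is zero or lies in $\operatorname{cone}(\mu)$.

*Proof:* Scale $z$ to have mean 1, and take a sequence of priors with $\mu_\Pi\to\mu$. Let $\eta>0$ be less than half of every positive $z_k$. Define
$$q_k(w,s)=\Pr(|\beta_{w1}/s-z_k|\le\eta),$$
and let $\int$ denote $\sum_w\int_0^\infty ds$. Since the topics are i.i.d.,
$$\int\prod_kq_{f(k)}=\mathbb E\sum_w\operatorname{Leb}\{s>0:\|b_w/s-z\circ f\|_\infty\le\eta\}. \tag{3}$$

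First let $f$ be the identity. If $\|b_w/c_w-z\|_\infty<\eta/2$, the set in (3) contains $[c_w,(1+\eta/(2K))c_w]$. Hence $\int\prod_kq_k\ge\alpha$ for some fixed $\alpha>0$, eventually along the sequence.

If $z_k>0$, then $q_k(w,s)\le\Pr(\beta_{w1}\ge\eta s)$, so $\int q_k\le1/\eta$. For every $l$ there is such a $k\ne l$. Thus the region $\{q_l<v\}$ contributes at most $v/\eta$ to $\int\prod_kq_k$. With $v=\alpha\eta/(2K)$, the region where all $q_l\ge v$ has measure at least $\alpha/2$. So (3) is at least $v^K\alpha/2$ for every $f$.

Suppose $z\circ f$ has mean $m>0$, and take $\eta<m/2$. The set in (3) has length at most $2c_w/m$. It is empty unless $b_w/c_w$ is within $O(\eta)$ of $(z\circ f)/m$. The corresponding closed ball thus has $\mu_\Pi$-mass bounded away from zero, and so has positive $\mu$-mass. Let $\eta\to0$. ■

**Lemma 4 (rigidity):** Let $K\ge3$ and $\mu\in\mathcal C\setminus\{\delta_0\}$. Let $T$ be a positive multiple of an orthogonal map $O$ of $H$. If $T\mu\in\mathcal C$, then $T$ is a permutation of the coordinates.

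*Proof:* *Step 1: the outermost points.* Let $\Omega$ be the set of points of largest norm in $\operatorname{supp}\mu$. We claim that each $y\in\Omega$ takes exactly two values, and takes the larger one at most $K/2$ times.

This is clear if $z=\mathbf 1+y$ has only one positive coordinate. Otherwise Lemma 3 applies. The point $z$ maximizes $\|x\|_2/\|x\|_1$, equivalently $\|Px\|_2/\|x\|_1$, over $\operatorname{cone}(\mu)$.

Suppose a coordinate of $z$ lies strictly between the smallest and largest values. Replacing it by each of these values gives two non-proportional points of the cone with $z$ strictly between them. The strict triangle inequality then contradicts maximality. So $z$ takes two values. Exchanging them preserves $\|Pz\|_2$, and hence cannot decrease $\|z\|_1$. This proves the claim.

*Step 2: the axes.* Let $\Gamma$ be the group generated by $S_K$ and $O^{-1}S_KO$. It preserves $\mu$, so it permutes $\Omega$. The set $\Omega$ is finite and spans $H$. Hence $\Gamma$ is a finite irreducible reflection group of rank $K-1$. We show that the reflections in $O^{-1}S_KO$ are transpositions.

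Suppose $-I\notin\Gamma$. By the classification of these groups [18], $\Gamma$ is dihedral, or has type $E_6$, type $D_{K-1}$ with $K\ge6$, or type $A_{K-1}$.

- In the dihedral case $K=3$ and $|\Omega|=3$, so $\Gamma=S_3$.
- The group $E_6$ has order $51840$, which is not divisible by 7, so it does not contain $S_7$.
- The group $D_{K-1}$ has an abelian normal subgroup with quotient $S_{K-1}$. It cannot contain the simple alternating group of degree $K$.
- Type $A_{K-1}$ has order $K!$.

Thus $\Gamma=S_K$ in this case.

Suppose $-I\in\Gamma$. By Step 1, $\Omega$ corresponds to the subsets of $[K]$ of size $K/2$. So $\Gamma$ acts faithfully on the Johnson graph $J(K,K/2)$, whose automorphism group has order $2\cdot K!$ [19, Sec. 9.1]. Hence $\Gamma=S_K\times\{\pm I\}$. Its reflections are the transpositions and, only for $K=4$, one further conjugacy class of size three. The $\binom K2$ mutually conjugate reflections of $O^{-1}S_KO$ must again be the transpositions.

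It follows that $O$ permutes the roots $e_k-e_l$. The automorphism group of this root system is $S_K\times\{\pm I\}$. Therefore $T=t\pi$ for a permutation $\pi$ and a real $t\ne0$, and the dilation $(tI)\mu$ lies in $\mathcal C$.

*Step 3: the scale.* Suppose $t<1$. Put $v_1=e_1$, $v_2=e_1+e_2$, and
$$r_l=\inf\{r>0:Pv_l/r\in\operatorname{supp}\mu\},\qquad l=1,2 .$$
Step 1 and Lemma 3 give $r_1<\infty$.

The point $Pv_l/r$ corresponds to $v_l+(r-l/K)\mathbf 1$ in $\operatorname{cone}(\mu)$, so $r\ge l/K$. For $l=2$, copy the third coordinate into the second. This shows $r_1\le r_2-1/K$.

In the cone of $(tI)\mu$, the same point corresponds to $tv_l+(r-tl/K)\mathbf 1$. For $l=1$ its last $K-1$ coordinates are positive. Copy the first coordinate into the second. This shows $r_2\le r_1+t/K$.

The two inequalities give $t\ge1$, a contradiction. Exchanging the roles of the two measures excludes $t>1$. ■

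*Proof of Theorem 1:* Consider $\mu\in\mathcal C$ with $\int|y_1-y_2|\,d\mu\ge\kappa$, and scaled orthogonal maps $T$ whose scale is a ratio of two numbers in $[K^{-1/2},2K/\kappa]$. These pairs form a compact set. By Lemma 4, there is $\eta_0=\eta_0(K,\kappa,\varepsilon)>0$ such that $\operatorname{dist}(T\mu,\mathcal C)\le\eta_0$ forces $T$ to be within $\varepsilon/(2K)$ of a permutation. This applies to $\mu_\Pi$, since $\int|y_1-y_2|\,d\mu_\Pi=\mathbb E\|\beta_1-\beta_2\|_1$.

Fix a small $\eta$. For large $D_0$, with probability at least $1-\varepsilon$, both (1) and $\operatorname{dist}(\mu_\beta,\mu_\Pi)\le\eta$ hold. The latter follows from Lemma 1 on a finite net of test functions.

Choose $\hat a\in[K^{-1/2},2K/\kappa]$ and an orthogonal $\hat O$ minimizing $\operatorname{dist}((\hat a\hat O)^{-1}\hat\mu,\mathcal C)$ to within $\eta$. Using fixed finite nets of the parameters and of $\mathcal C$, this takes a bounded number of linear programs. Output the rows
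$$\hat b_w=\hat c_w\mathbf 1+(\hat a\hat O)^{-1}\hat x_w .$$

The true pair $(a,O)$ attains distance $O_{K,\kappa}(\eta)$. Hence $T=(\hat a\hat O)^{-1}aO$ satisfies $\operatorname{dist}(T\mu_\Pi,\mathcal C)\le\eta_0$ when $\eta$ is small enough. By (1) and $\|y_w\|_2\le K$, the error is at most $\varepsilon/2+O_{K,\kappa}(\eta)\le\varepsilon$. ■

### C. Finding the axes in polynomial time

We give polynomials the Fischer norm, in which monomials are orthogonal and $\|u^\alpha\|^2=\alpha!$. This norm is invariant under orthogonal maps. A homogeneous $h$ of degree $l$ satisfies $\sum_k\|\partial_kh\|^2=l\|h\|^2$, and $|h(u)|\le\|h\|$ on the unit ball.

Each moment polynomial on $H$ has a unique expansion
$$f_r(u)=\int\langle u,y\rangle^r\,d\mu_\Pi(y)=\sum_{l=r,r-2,\dots}\|u\|_2^{r-l}h_{r,l}(u),$$
with $h_{r,l}$ harmonic and homogeneous of degree $l$. The maps $f_r\mapsto h_{r,l}$ are linear contractions that commute with orthogonal maps. In particular, every $h_{r,l}$ is permutation invariant.

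We first show that nonnegativity breaks rotational symmetry at bounded degree.

**Lemma 5:** Under the assumptions of Theorem 2, some $h_{r,l}$ with $1\le l\le r\le d$ has norm at least $\Delta=\frac p{4d}(\rho/2)^{2i}$.

*Proof:* Let $y\sim\mu_\Pi$ and $z=\mathbf 1+y$. If $z_2\le\lambda z_1$, then $\max(|y_1|,|y_2|)\ge(\rho/2)\max(1,z_1)$. Definition 2 says that $\mathbb Ez_1\mathbb 1\{z_2\le\lambda z_1\}\ge p$. Therefore
$$\mathbb Ey_1^{2i}\ge(p/2)(\rho/2)^{2i}=2d\Delta .$$

Suppose the lemma fails. Evaluating $f_r$ at $Pe_1$ gives $|\mathbb Ey_1^r-s_r|\le d\Delta$ for $r\le d$, where $s_r=\mathbb EY^r\,\mathbb E\omega^r$. Here $Y=\|Pe_1\|_2\|y\|_2$, and $\omega$ is one coordinate of a uniform unit vector in dimension $n=K-1$.

The formula $\mathbb E\omega^{2r}=(2r-1)!!/\prod_{s<r}(n+2s)$ gives
$$\mathbb E\omega^{2i}\le(i/n)^i,\qquad\mathbb E\omega^{2j}\ge\big(j/(2en)\big)^j .$$
Since $s_{2i}\ge d\Delta$, Jensen's inequality for $Y$ yields
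$$s_{2j}^{1/j}\ge\frac j{2ei}\,s_{2i}^{1/i}\ge\frac j{2ei}\cdot\frac{\rho^2}{4e}\ge2 .$$

On the other hand, $y_1\ge-1$ implies $y_1^{2j}\le y_1^{2j+1}+2$. As $s_{2j+1}=0$, we get $s_{2j}\le2+2d\Delta\le3<2^j$, a contradiction. ■

We know nothing else about this harmonic polynomial, and it may have no low-rank structure. The next lemma shows that its symmetry is enough. Let $\operatorname{Sym}^2H$ be the space of symmetric operators on $H$, with the Frobenius norm, and put
$$X_u=P\operatorname{diag}(u)P,\qquad\mathcal X=\{X_u:u\in H\}.$$

**Lemma 6:** Let $h$ be a permutation invariant homogeneous harmonic polynomial on $H$, with $\|h\|=1$ and degree $1\le l\le K/20$. The quadratic form $X\mapsto\|\langle X,\nabla^2h\rangle\|^2$ on $\operatorname{Sym}^2H$ has top eigenspace $\mathcal X$, with spectral gap at least $1/(3K)$.

*Proof:* As a representation of $S_K$, the space $\operatorname{Sym}^2H$ is the sum of three inequivalent irreducibles [20]. They are $\mathbb RP$, $\mathcal X$, and a space of dimension $K(K-3)/2$. By Schur's lemma the form is scalar on each, with values $\alpha_0,\alpha_1,\alpha_2$. Harmonicity gives $\alpha_0=0$. The trace of the form is $l(l-1)$, so
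$$\alpha_2\le\frac{2l(l-1)}{K(K-3)}\le\frac l{10K}.$$

Extend $h$ to $\mathbb R^K$ by $h(u)=h(Pu)$. The matrix $Pe_1e_1^\top P$ lies in $\mathbb RP\oplus\mathcal X$ and has norm at most 1. Hence $\alpha_1\ge\|\partial_1^2h\|^2$.

Let $g=\partial_1h$, so that $\|g\|^2=l/K$. Let $\tau$ exchange $u_1$ and $u_2$. Since $\sum_k\partial_kh=0$, symmetry gives
$$\langle g,\tau g\rangle=\langle\partial_1h,\partial_2h\rangle=-\|g\|^2/(K-1)\le0 .$$
Write $g=g_0+g_1$, where $g_0$ collects the monomials containing neither $u_1$ nor $u_2$. Then $\langle g,\tau g\rangle\ge\|g_0\|^2-\|g_1\|^2$. It follows that
$$\tfrac12\|g\|^2\le\|g_1\|^2\le\|\partial_1g\|^2+\|\partial_2g\|^2 .$$
Since $g$ is symmetric in $u_2,\dots,u_K$, we have $\|\partial_2g\|^2\le\frac{l-1}{K-1}\|g\|^2\le\|g\|^2/20$. Thus $\alpha_1\ge0.45\,l/K$. ■

To extract the axes, we use the standard device of diagonalizing a random element of a matrix space. As in simplex learning [21], we first add one dimension.

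**Lemma 7:** Suppose we are given a subspace whose orthogonal projector is within $\eta\le K^{-C}$ of that of $O\mathcal XO^\top$, for an unknown orthogonal $O$. In expected polynomial time one can find $\hat e_1,\dots,\hat e_K$ such that $\|\hat e_k-sOPe_{\pi(k)}\|_2\le K^C\eta$ for all $k$, for some permutation $\pi$ and one sign $s$.

*Proof:* The procedure is equivariant, so take $O=I$. First let $\eta=0$. Direct multiplication gives, for $u,v\in H$,
$$\langle X_u,X_v\rangle=(1-2/K)\langle u,v\rangle,\qquad[X_u,X_v]=(vu^\top-uv^\top)/K .$$
Draw a uniformly random orthonormal triple $X_u,X_v,X_{v'}$ in $\mathcal X$. Then
$$[X_v,X_u]\,[X_v,X_{v'}]^\top=K^{-2}\|v\|_2^2\,uv'^\top .$$
Since $\|u\|_2^2=K/(K-2)$, this rank-one matrix reveals $su$ for some sign $s$. Form the operator
$$\begin{pmatrix}X_u&su/\sqrt K\\ su^\top/\sqrt K&0\end{pmatrix}$$
on $H\oplus\mathbb R$. Its eigenvalues are the coordinates $u_k$, with unit eigenvectors $(sPe_k,K^{-1/2})$.

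The vector $u$ is uniform on a sphere of radius at least 1, so $\Pr(|u_k-u_l|\le K^{-3})\le K^{-5/2}$ for $k\neq l$. With probability at least $1/2$, all eigenvalue gaps exceed $K^{-3}$. Repeat until the computed gaps exceed $K^{-3}/2$. Orient the eigenvectors to have positive last coordinate and return their $H$-components.

For $\eta>0$, an isometry from the given subspace to $\mathcal X$ moves unit vectors by at most $2\eta$. It couples the sampled triple to an exact one. All relevant singular values and gaps are at least $K^{-C}$, so the Davis–Kahan and Wedin perturbation bounds [22] give the claim. ■

*Proof of Theorem 2:* Apply Lemma 2 with $\kappa=\rho p$ and $\eta=\varepsilon B^{-C'}$, for a large absolute $C'$. By Lemma 1, we may also assume that all moments of $\mu_\beta$ and $\mu_\Pi$ of degree at most $d$ agree to within $\eta$. The total failure probability is at most $\delta$.

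Compute the moment polynomials of $\hat\mu$ up to degree $d$, and their harmonic components. Monomials on the ball of radius $L$ have sup norm and Lipschitz constant at most $B^C$. Thus the computed components are within $B^C\eta$ of $a^rh_{r,l}\circ O^\top$.

Among the components of positive degree, choose one of largest norm. By Lemma 5 this norm is at least $B^{-C}$. After normalization, the component is within $B^C\eta$ of $h\circ O^\top$, for some $h$ as in Lemma 6. The top $K-1$ eigenvectors of its quadratic form therefore span a space within $B^C\eta$ of $O\mathcal XO^\top$.

Apply Lemma 7 and set $\hat g_{wk}=\langle\hat x_w,\hat e_k\rangle$. Since $c_w\langle y_w,Pe_k\rangle=\beta_{wk}-c_w$,
$$\|\hat g_k-sa(\beta_{\pi(k)}-c)\|_1\le B^C\eta .$$
Take $t=s/a$. ■

### D. Finding the scale in polynomial time

We dilate until nonnegativity fails. This leaves two candidates: the topics and a mirror image of them. Independence distinguishes the two. True topics often nearly vanish on the same word, whereas mirrored topics cannot.

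*Proof of Theorem 3:* Put $x_k(t)=c+t(\beta_k-c)$, and write $x^\pm=\max(\pm x,0)$. Define
$$N_\beta(t)=\operatorname*{avg}_k\sum_wx_{wk}(t)^-,\qquad Z_\beta(t)=\operatorname*{avg}_{k\ne l}\sum_w\Big(\frac{c_w}{4K}-x_{wk}(t)^+-x_{wl}(t)^+\Big)^+ .$$
Let $N,Z$ be their expectations. Let $\hat N,\hat Z$ be the same statistics computed from $\hat c$ and $\hat c+t\hat g_k$. Set $\tau=\sigma q^4/(100K)^2$.

The function $\hat N$ is convex and piecewise linear. The algorithm finds the interval $[t_-,t_+]=\{\hat N\le\tau\}$ and outputs $\hat c+t\hat g_k$ at the endpoint with larger $\hat Z$. This output is unchanged by a common nonzero rescaling of the $\hat g_k$. We may therefore assume that the scalar in Theorem 2 equals 1.

Let $T_0=8/(\rho p)$. Both $N_\beta$ and $Z_\beta$ are 4-Lipschitz in $t$. Apply Lemma 1 on a grid, and Theorem 2 with $\varepsilon=\tau/(CT_0)$. With probability at least $1-\delta$,
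$$|\hat N-N|\le\tau/2,\qquad|\hat Z-Z|\le\tau/2\qquad\text{on }[-T_0,T_0].$$
We have $N=0$ on $[0,1]$. Also $N(\pm T_0)\ge1$, because $N(t)=(\mathbb E\|x_1(t)\|_1-1)/2$ and $\mathbb E\|\beta_1-c\|_1\ge\rho p/2$. Hence $-T_0<t_-\le0$, $1\le t_+<T_0$, and $N(t_\pm)\le2\tau$.

*The right endpoint.* Since $\mathbb E[c_w\mid\beta_1]\ge m_w/2$, conditional Jensen gives
$$N(1+6\sigma)\ge\sum_w\mathbb E(3\sigma m_w-2\beta_{w1})^+\ge\sigma q>2\tau .$$
So $t_+\le1+6\sigma$, and this endpoint has error at most $12\sigma+5\varepsilon\le13\sigma$.

For $t\in[1,2]$ we have $x_{wk}(t)^+\le2\beta_{wk}$. Conditioning on two topics gives
$$Z(t)\ge\sum_w\mathbb E\Big(\frac{m_w}{8K}-2\beta_{w1}-2\beta_{w2}\Big)^+\ge\frac1{16K}\sum_wm_w\Pr(\beta_{w1}\le\sigma m_w)^2\ge\frac{q^2}{16K}.$$

*The left endpoint.* Fix $t\le0$. Let $E_w$ be the event that $x_{w1}(t)$ and $x_{w2}(t)$ are both less than $c_w/(4K)$. Put $\zeta=\sum_w\mathbb Ec_w\mathbb 1_{E_w}$, so that $Z(t)\le\zeta/(4K)$.

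On $E_w$ we have $\beta_{w1},\beta_{w2}>c_w$ and $|t|(\beta_{w2}-c_w)\ge3c_w/4$. Replace $\beta_2$ by an independent copy $\beta_2'$. If $\beta'_{w2}\le c_w$, the new value of $x_{w1}(t)$ is
$$x_{w1}(t)-(1+|t|)\frac{\beta_{w2}-\beta_{w2}'}K\le-\frac{c_w}{2K}.$$
The new matrix has the same law as $\beta$. Writing $F_w$ for the distribution function of $\beta_{w1}$, we obtain
$$N(t)\ge\frac1{2K}\sum_w\mathbb E\big[c_w\mathbb 1_{E_w}F_w(c_w)\big].$$

On $E_w$, some $k\ge3$ satisfies $\beta_{wk}\le c_w\le\beta_{w1}$. Since $\Pr(F_w(\beta_{wk})\le v)\le v$, independence gives
$$\sum_w\mathbb E\big[c_w\mathbb 1_{E_w}\mathbb 1\{F_w(c_w)\le v\}\big]\le Kv .$$
Taking $v=\zeta/(2K)$ yields $N(t)\ge\zeta^2/(8K^2)$. Thus $Z(t_-)\le\sqrt{N(t_-)/2}\le\sqrt\tau$.

Finally, $\sqrt\tau+\tau<q^2/(16K)$, so the algorithm selects $t_+$. ■

### E. The scale can require exponential dimension

*Proof of Proposition 1:* Independently for each word, draw $g\sim\mathcal N(0,1/(2K))$ and an independent $\xi\in\{\pm1\}^K$. The law of $\xi$ is proportional to $e^{Ks^2/4}$, where $s$ is its mean coordinate. For $t\in\{1/8,1/4\}$, let the corresponding row of $G^{(t)}$ have entries
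$$1+g+t(\xi_k-s)=1+b+t\xi_k,\qquad b=g-ts .$$
With this coupling,
$$G^{(1/8)}=G^{(1/4)}\cdot\tfrac12\big(I+\mathbf 1\mathbf 1^\top/K\big). \tag{4}$$

We show that both matrices have conditionally i.i.d. columns, using the Gaussian linearization of the Curie–Weiss model. Let $a=1/4-t^2$, and draw $v\sim\mathcal N(2as,2a/K)$ given $(g,\xi)$. The joint density of $(b,v,\xi)$ is proportional to
$$\exp\Big(-Kb^2-\frac{Kv^2}{4a}+(v-2tb)\sum_k\xi_k\Big).$$
So the $\xi_k$ are i.i.d. given $(b,v)$.

Hoeffding's inequality and Gaussian tail bounds give $|g|,|s|,|v|\le1/10$, except with probability $Ce^{-K/C}$. For small $c_0$ and each $t$, with probability at least $0.99$ every word satisfies $|b|\le1/4$ and $|v-2tb|\le1/4$.

Condition on such values of $(b,v)$ for all words. The normalized columns are then i.i.d. from a prior with independent weights in $[1/2,3/2]$. By (5) below, $D\ge W$. For large $W$, with probability at least $0.99$, the first two column sums agree within a factor $1.05$ and at least $W/10$ words have $(\xi_1,\xi_2)=(1,-1)$. These words satisfy $\beta_{w2}\le0.9\beta_{w1}$ and have $\beta_1$-mass at least $1/30$. So the prior is $(0.9,1/40)$-pairwise separable, and on this event $\|\beta_1-\beta_2\|_1\ge1/300$.

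By (4), the normalized matrices satisfy $\beta^{(1/8)}=\beta^{(1/4)}A$. Here $A$ is column-stochastic, with entries at least $1/(6K)$ and singular values at least $1/6$. Use weights $\theta$ uniform on $\{e_1,\dots,e_K\}$ for $t=1/8$, and weights $A\theta$ for $t=1/4$. The two document laws coincide, and both models have $R\succeq I/(36K)$.

The lower bound on the entries of $A$ shows that the $\ell_1$ diameter of the columns of $\beta^{(1/8)}$ is at most $5/6$ of that of $\beta^{(1/4)}$. Hence, with probability at least $0.97$, every estimate has error at least $1/7200$ for one of the two matrices. Averaging gives a value of $t$ and of the conditioned variables for which the failure probability exceeds $1/3$. ■

## IV. Discussion and Implications

### A. Role of the effective dimension

Suppose a topic is obtained by normalizing a nonzero nonnegative vector $G$ with $\sum_w\mathbb EG_w=1$. Normalization changes $\sum_w\varphi_w$ by at most $|\sum_wG_w-1|$. Therefore $1/D\le4\sup_\varphi\operatorname{Var}\sum_w\varphi_w(G_w)$. If $s_w$ is the standard deviation of $G_w$, this gives
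$$\frac1{D(\Pi)}\le4\sum_{(w,w')\text{ dependent}}s_ws_{w'}, \tag{5}$$
where the sum runs over ordered pairs and includes $w=w'$.

Every Dirichlet prior with parameters $\alpha_w$ thus has $D\ge\frac14\sum_w\alpha_w$. Independent weights with arbitrary word-specific laws on $[1,2]$ have $D\ge W$. Such topics have no zeros and are never $\lambda$-approximately separable for $\lambda<1/4$. Theorem 1 still recovers them, provided that they differ on average.

Correlation among all words is also allowed. Let $G_w=a_w\exp(Z_w-\Sigma_{ww}/2)$, where $a$ is a probability vector and $Z\sim\mathcal N(0,\Sigma)$. The Gaussian Poincaré inequality [16] gives $1/D\le4\|\Sigma\|\sum_wa_w^2e^{\Sigma_{ww}}$. Hierarchical priors are covered whenever the hypotheses hold conditionally on the shared hyperparameters.

### B. Role of the number of topics

Theorem 1 fails for $K=2$. Let $\{t,t'\}=\{1/4,1/2\}$. Independently for each word, choose its law to be uniform on $\{1-t,1+t\}$ with probability $2/3$. Otherwise make its weight deterministic, equal to $1-t'$ or $1+t'$ with equal probability.

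A row of the weight matrix is then uniform on six vectors:
$$(1+t,1-t),\quad(1-t,1+t),\quad(1\pm\tfrac14)\mathbf 1,\quad(1\pm\tfrac12)\mathbf 1 .$$
The two choices of $t$ can be coupled as in (4), so the argument of Proposition 1 applies for every large $W$. The third topic is what permits Step 3 of Lemma 4.

### C. Limitations

The constant $D_0$ in Theorem 1 comes from compactness and is not explicit. Theorems 2 and 3 require $K\ge20d$, and their exponent $d=O(\log(4/p)/(1-\lambda)^2)$ is large. They are not guarantees for the vocabulary sizes of current benchmarks. We do not know the optimal exponent. Our proofs also use the fact that all topics share one prior.

### D. Other mixed membership models

The documents enter only through an estimate of the column space of $\beta$. The results therefore apply to any mixed membership model or nonnegative factorization in which that space can be estimated and the columns satisfy our hypotheses.

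For example, [1] proposed studying ranking models. Let a topic be uniform on the ordered pairs that agree with a uniformly random ranking of $J$ items. Disjoint pairs are independent, so (5) gives $D\ge(J-1)/16$. This prior is $(0,1/2)$-pairwise separable and $(\sigma,1/2)$-grounded for every $\sigma>0$, so it is covered by the same algorithm as Theorem 3.

## References

[1] W. Ding, P. Ishwar, and V. Saligrama. Most large topic models are approximately separable. In *Information Theory and Applications Workshop*, 2015.

[2] D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022, 2003.

[3] S. Arora, R. Ge, and A. Moitra. Learning topic models – going beyond SVD. In *FOCS*, 2012.

[4] W. Ding, P. Ishwar, and V. Saligrama. Necessary and sufficient conditions and a provably efficient algorithm for separable topic discovery. arXiv:1508.05565.

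[5] K. Huang, X. Fu, and N. D. Sidiropoulos. Anchor-free correlated topic modeling: Identifiability and algorithm. In *NIPS*, 2016.

[6] R. Ge and J. Zou. Intersecting faces: Non-negative matrix factorization with new guarantees. In *ICML*, 2015.

[7] A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade. Learning linear Bayesian networks with latent variables. In *ICML*, 2013.

[8] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *NIPS*, 2012.

[9] Y. Chen, S. He, Y. Yang, and F. Liang. Learning topic models: Identifiability and finite-sample analysis. arXiv:2110.04232.

[10] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[11] A. Auddy and M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

[12] M. Plumbley. Conditions for nonnegative independent component analysis. *IEEE Signal Processing Letters*, 9(6):177–180, 2002.

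[13] K. Rohe and M. Zeng. Vintage factor analysis with Varimax performs statistical inference. *Journal of the Royal Statistical Society B*, 85, 2023.

[14] A. Hyvärinen and J. Hurri. Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*, 84:247–254, 2004.

[15] G. Mesters and P. Zwiernik. Non-independent component analysis. *Annals of Statistics*, 52, 2024.

[16] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[18] J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[19] A. E. Brouwer, A. M. Cohen, and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

[20] W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

[21] J. Anderson, N. Goyal, and L. Rademacher. Efficient learning of simplices. In *COLT*, 2013.

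[22] G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.
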